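\documentclass[conference, letterpaper, onecolumn, 10pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Expt}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{Polarization of the Bit Error Probability under Arbitrary Mismatch and Small Monotone Rounding Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alsan showed that, for the exact likelihood ratios of a symmetric B-DMC, the error probability of the synthetic channels converges almost surely to $0$ or $1/2$, and the probability of a tie to $0$ or $1$. We prove this convergence for every initial distribution of the likelihood ratio. It therefore holds for genie-aided successive cancellation with any mismatched metric, on any binary-input memoryless channel with uniform inputs. It persists when every message is rounded by an odd nondecreasing map that changes it by a factor of at most $e^{0.001}$. Convergence to $1/2$ is exponentially fast in the number of polarization steps. For exact arithmetic, we also determine when the error probability can tend to $1/2$ while the ties disappear. For a matched symmetric B-DMC this has positive probability if and only if the channel is not an erasure channel.
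\end{abstract}

\begin{IEEEkeywords}
Channel polarization, polar codes, mismatched decoding, rounding errors, anti-concentration
\end{IEEEkeywords}

\section{Introduction}
Ar{\i}kan's polar codes~\cite{Arikan} achieve the symmetric capacity $I(W)$ of a binary-input discrete memoryless channel (B-DMC) $W$ under successive cancellation decoding. Two copies of $W$ are turned into a pair of channels $W^-$, $W^+$, and the step is iterated. The decoder follows this recursion on likelihood ratios. With each ratio oriented so that $L<1$ favors the transmitted bit, the two transformations are
\begin{equation}\label{eq:L}
L^-=\frac{L_1+L_2}{1+L_1L_2},\qquad L^+=L_1L_2,
\end{equation}
where $L_1,L_2$ are independent copies of $L$.

The polarization process~\cite{Arikan,AT} chooses the transformations according to independent uniform signs $B_1,B_2,\ldots$. Let $L_n$ be the ratio after $n$ steps, and set
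\[
Q_n=\Prob[L_n<1]-\Prob[L_n>1],\qquad T_n=\Prob[L_n=1].
\]
These are functions of $B_1,\dots,B_n$. A decoder that is given the previous bits, and breaks ties by a fair coin, errs with probability $(1-Q_n)/2$. For the true likelihood ratio of a symmetric B-DMC, Alsan~\cite[Proposition 5]{Alsan} proved that
\begin{enumerate}
\item[(i)] $Q_n$ is a supermartingale with an almost sure limit in $\{0,1\}$,
\item[(ii)] $T_n$ is a submartingale with an almost sure limit in $\{0,1\}$.
\end{enumerate}
In that setting $Q_n$ is a total variation distance. Shuval and Tal~\cite{ST} later used this distance to study polarization with memory.

The proof of (i) rests on the identity $\Prob[L=1/a]=a\,\Prob[L=a]$. The identity fails in general when the decoder uses a wrong channel $V$, or rounds its messages. For mismatch, Alsan~\cite{AlsanCap} (see also \cite[Theorem 2]{AlsanTelatar}) showed that the mismatched mutual information process has a limit in $\{0,1\}$, provided that its initial value $I(W,V)$ is finite. The error probability is at most $1-I(W_n,V_n)$, so it vanishes when the limit is $1$. The bound says nothing when the limit is $0$. For approximate arithmetic, polarization is known for certain decoders with finitely many message levels~\cite{HU,IT}, and rate bounds are known for the min-sum rule~\cite{CTS}. To our knowledge, the convergence of $Q_n$ under \eqref{eq:L} has not been established for a general initial distribution.

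The goal of this paper is to establish it. We prove the following.
\begin{enumerate}
\item[(a)] For every distribution of $L$ on $[0,\infty]$, both $Q_n$ and $T_n$ converge almost surely to limits in $\{0,1\}$. When $Q_n\to0$, we have $Q_n=O(2^{-cn})$ for an absolute constant $c>0$. This remains true under odd nondecreasing roundings that change $(1-L)/(1+L)$ by a factor of at most $e^{0.001}$ at each step (Proposition~\ref{p:main}).
\item[(b)] Without rounding, we characterize the initial distributions for which $(Q_n,T_n)\to(0,0)$ with positive probability (Proposition~\ref{p:ties}). The discussion following Proposition 5 in~\cite{Alsan} argues that this state does not occur. In fact it occurs for every symmetric B-DMC other than an erasure channel.
\end{enumerate}

The martingale proof of (i) does not extend. If $L$ is uniform on $\{1/5,2\}$, then $Q=Q^-=0$ and $Q^+=1/2$, while for $1/L$ we get $Q=Q^-=0$ and $Q^+=-1/2$. Thus a bias can hide in the magnitudes of the messages and reappear in their signs. We show that, once the magnitudes are spread over many scales, the hidden bias and the concentration of the magnitudes contract together.

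In that regime \eqref{eq:L} is close to a recursion of sums and minima, of the kind studied for polymers on hierarchical lattices~\cite{DG}. We control it by bounding increments of a distribution function by the binary entropy of its value. This device, and the inequality we use for the minimum, are due to Boppana~\cite{Boppana85,Boppana23}. We also use Erd\H{o}s's antichain argument for the Littlewood--Offord problem~\cite{Erdos}.

Section II contains the statements and proofs. Section III concludes.

\section{Results}
We work with $\Delta=(1-L)/(1+L)\in[-1,1]$, for which \eqref{eq:L} reads
\begin{equation}\label{eq:Delta}
\Delta^-=\Delta_1\Delta_2,\qquad
\Delta^+=\frac{\Delta_1+\Delta_2}{1+\Delta_1\Delta_2}.
\end{equation}
We put $\Delta^+=0$ if $\{\Delta_1,\Delta_2\}=\{-1,1\}$. The plus map is then odd, and nondecreasing in each argument.

Let $\eta=10^{-3}$. A \emph{rounding} is an odd nondecreasing map $\rho:[-1,1]\to[-1,1]$ with
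\[
e^{-\eta}z\le\rho(z)\le e^{\eta}z\qquad(0\le z\le1).
\]
The identity is a rounding. So is clipping $\ln L$ at $\pm8$, and so is storing $\ln L$ in floating point with at least $11$ significant bits and an unbounded exponent.

Fix any distribution for $\Delta$, and any rounding $\rho_w$ for each nonempty word $w$ over $\{-,+\}$. Define
\[
\Delta_\emptyset=\Delta,\qquad \Delta_{w\pm}=\rho_{w\pm}\big((\Delta_w)^\pm\big).
\]
A \emph{step} is a transformation followed by its rounding. The variable $\Delta_w$ is computed on a binary tree whose $2^{|w|}$ leaves are independent copies of $\Delta$. A parameter with subscript $n$ is evaluated at the word $B_1\cdots B_n$. We write $\Prob,\Expt$ for the randomness of the messages, and $\Pr,\mathsf E$ for that of the signs $B_n$. Given $\mathcal F_n=\sigma(B_1,\dots,B_n)$, the future is again a process of this type.

To model a decoder that uses $V$ on a channel $W$, take $L=V(Y|X\oplus1)/V(Y|X)$, with $X$ uniform, $Y$ the output of $W$, and $0/0=1$. Multiply each message of the genie-aided decoder by $(-1)^u$, where $u$ is the bit it estimates. The products obey \eqref{eq:Delta} with independent inputs, and odd maps commute with this multiplication. No symmetry of $W$ or $V$ is needed.

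For a message $\Delta$, let $s=\sign\Delta$ and $M=-\ln|\Delta|\in[0,\infty]$. Then $Q=\Expt[s]$ and $T=\Prob[M=\infty]$. Define the measures $\mu(dy)=\Prob[M\in dy]$ and $\nu(dy)=\Expt[s;M\in dy]$ on $\R$, so that $|\nu|\le\mu$. Let $\ell\ge1$ be a scale, which will be fixed in Proposition~\ref{p:trap}. For $x\in\R$ put
\[
S(x)=\Prob[M>x],\qquad D(x)=\nu(-\infty,x],\qquad J(x)=\mu(x,x+\ell],
\]
and let
\[
K=\sup_x|D(x)|,\qquad q=\sup_xJ(x),\qquad \Psi=\max\{K,q\}.
\]
We have $|Q|\le K$, and $|\nu(I)|\le2K$ for every interval $I$. The minus transformation multiplies signs and adds the values of $M$. Hence
\begin{equation}\label{eq:conv}
D^-(x)=\int D(x-y)\,\nu(dy),\qquad J^-(x)=\int J(x-y)\,\mu(dy).
\end{equation}

\subsection*{Properties of the transforms for arbitrary messages}
The parameter $K$, unlike $Q$, obeys one-step bounds.

\begin{proposition}\label{p:one}
A rounding does not increase $K$. With $\gamma=\sup_{x>0}\mu(x/2,x]$,
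\[
K(\Delta^+)\le2K,\qquad K(\Delta^-)\le K\min\{1,K+2\gamma\}.
\]
\end{proposition}
\begin{IEEEproof}
By definition, $K$ is the supremum of $|\Prob[\Delta\in H]-\Prob[-\Delta\in H]|$ over upper intervals $H\subset(0,1]$. Taking complements and reflecting, we may allow all upper intervals of $[-1,1]$. The preimage of an upper interval under a nondecreasing map is an upper interval. This proves the claim on roundings. Negating the two inputs of the plus map one at a time gives $K(\Delta^+)\le2K$.

The bound $K(\Delta^-)\le K$ follows from \eqref{eq:conv}. If two nonnegative numbers have sum at most $x$, at most one of them exceeds $x/2$. So, for $x\ge0$,
\[
D^-(x)=D(x/2)^2+2\int_{(x/2,x]}D(x-y)\,\nu(dy),
\]
which gives the remaining bound.
\end{IEEEproof}

Call $\Delta$ \emph{$(a,\delta)$-split} if $\Prob[M\le x]\ge a$ and $\Prob[M\ge x+\delta]\ge a$ for some real $x$. Here $a,\delta>0$.

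\begin{proposition}\label{p:runs}
Let $m=2^r$.
\begin{enumerate}
\item[(i)] If $\Prob[\Delta>0]\ge a$ and $\Prob[\Delta<0]\ge a$, then $K\le(2am)^{-1/2}$ after $r$ minus steps.
\item[(ii)] If $|Q|\le1-\epsilon$ and $t>0$, then $K\le t$ after a number of minus steps that depends only on $\epsilon>0$ and $t$.
\item[(iii)] If $\Delta$ is $(a,\delta)$-split, a sum of $m$ independent copies of $M$ lies in a given half-open interval of finite length $u$ with probability at most $\lceil u/\delta\rceil(2am)^{-1/2}$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
In both (i) and (iii) we have two disjoint events of probability at least $a$. Generate each leaf as follows. With probability $2a$ it is \emph{free}: we draw one candidate conditioned on each event, and a fair coin $\xi_i\in\{-1,1\}$ selects between them. Otherwise we draw it from the remaining part of the distribution. Condition on everything except the coins. The number $k$ of free leaves is binomial, so
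\begin{equation}\label{eq:bin}
\Expt[(k+1)^{-1/2}]\le\big(\Expt[(k+1)^{-1}]\big)^{1/2}\le(2am)^{-1/2}.
\end{equation}

(i) The sign at the root is the product of the signs of the leaves. The value of $M$ at the root is nondecreasing in the value of $M$ at each leaf. So the indicator $\varphi(\xi)$ that it is at most $x$ is monotone in each coin, in a direction that does not depend on the other coins. Let $\partial_i\varphi$ be half the difference of $\varphi$ between $\xi_i=1$ and $\xi_i=-1$. For every free $i$,
\[
\Big|\Expt\Big[\varphi\prod_j\xi_j\Big]\Big|\le\Expt|\partial_i\varphi|=|\Expt[\varphi\xi_i]|.
\]
Bessel's inequality gives $\sum_i\Expt[\varphi\xi_i]^2\le1/4$. The left side above is therefore at most $(k+1)^{-1/2}$, also when $k=0$. Apply \eqref{eq:bin}.

(ii) We have $1-|Q|=T+2\min\{\Prob[\Delta>0],\Prob[\Delta<0]\}$. If $T\ge\epsilon/2$, the root has $K\le(1-\epsilon/2)^m$. Otherwise (i) applies with $a=\epsilon/4$.

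(iii) The coin vectors that put the sum in a half-open interval of length $\delta$ form an antichain. By Sperner's theorem they have probability at most $2^{-k}\binom{k}{\lfloor k/2\rfloor}\le(k+1)^{-1/2}$. Apply \eqref{eq:bin} again.
\end{IEEEproof}

\subsection*{Properties of a max-product approximation}
Let $\hat\Delta_w$ be computed without rounding, with the exact minus map, and with the plus map replaced by selection of the input of larger magnitude (the first input in case of equality). On $M$, the two operations are sum and minimum.

Let $h$ be the binary entropy in nats. Boppana's inequality~\cite{Boppana23} states that $h(p^2)\ge\frac{1+\sqrt5}{2}\,p\,h(p)$ on $[0,1]$. In particular,
\begin{equation}\label{eq:bop}
2p\,h(p)\le\tfrac54\,h(p^2).
\end{equation}
This will handle the minimum. The next inequality handles the sum, and the product of the two constants is less than $1$.

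\begin{proposition}\label{p:ent}
Let $M_1,M_2$ be independent copies of $M$, let $x\in\R$, and let $p=\Prob[M_1+M_2>x]$. Then
\[
\int h(S(x-y))\,\mu(dy)\le\tfrac34\,h(p).
\]
\end{proposition}
\begin{IEEEproof}
Write $M_i=F(U_i)$, with $F$ nonincreasing and $U_1,U_2$ independent and uniform on $(0,1)$. Let $A=\{M_1+M_2>x\}$ and $\zeta_i=h'(U_i)=\ln((1-U_i)/U_i)$. Given $M_2=y$, the event $A$ says that $U_1$ lies in an initial interval of length $S(x-y)$, or of length $1$ if $y=\infty$. So the integral equals $\Expt[\zeta_1;A]=\frac12\Expt[\zeta_1+\zeta_2;A]$.

For real $u$ we have $\Expt[\zeta_1+\zeta_2;A]\le up+\Expt(\zeta_1+\zeta_2-u)_+$. Since $\Expt(\zeta_1-u)_+=\ln(1+e^{-u})$,
\[
\Expt(\zeta_1+\zeta_2-u)_+=\int_0^1\ln\Big(1+e^{-u}\frac{1-v}{v}\Big)dv=\frac{u}{e^u-1}.
\]
For $u>0$ put $z=e^{-u/3}$. Using $\ln(1/z)\le(1-z^2)/(2z)$, we get
\[
\frac{u}{e^u-1}\le\frac{3z^2(1+z)}{2(1+z+z^2)}\le\frac{3z^2}{2+z^2}\le\frac32\ln(1+z^2)=\frac32\ln(1+e^{-2u/3}).
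\]
The first and last expressions both increase by $u$ when $u$ is replaced by $-u$, so the inequality between them holds for all $u$. Finally, $\inf_u\{up+\frac32\ln(1+e^{-2u/3})\}=\frac32h(p)$.
\end{IEEEproof}

Put $p_0=e^{-400}$ and $c_0=1/h(p_0)$. Attach to each word $w$ a pair $(d,f)$, starting from $(0,1)$ and applying
\begin{equation}\label{eq:df}
+:\ (d,f)\mapsto\big(\tfrac54d,\ 2f\big),\qquad
-:\ (d,f)\mapsto\big(\tfrac{19}{25}d+c_0f,\ \tfrac14f\big).
\end{equation}
Let $\lambda(w)=d+f$. For a signed measure $\beta$ on $\R$, write $F_\beta(x)=\beta(-\infty,x]$, and let $\|\beta\|$ be its total variation.

\begin{proposition}\label{p:profile}
Let $\Psi(\Delta)\le t$ and $|w|=j$. Then $\Psi(\hat\Delta_w)\le2^jt$. Moreover, there is a signed measure $\beta$ with $\|\beta\|\le6^jt$ such that the functions $S,D,J$ of $\hat\Delta_w$ satisfy, for all $x$,
\begin{equation}\label{eq:profile}
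\max\{J(x),\,|D(x)-F_\beta(x)|\}\le G(x):=t\big(d\,h(S(x))+f\big)+30^jt^2 .
\end{equation}
\end{proposition}
\begin{IEEEproof}
We use induction on $j$, with $\beta=0$ for the empty word. In this proof, superscripts $\pm$ refer to $\hat\Delta_{w\pm}$.

\emph{Selection.} Here $S^+=S^2$, so $J^+\le2SJ$. Also $\nu^+(dy)=(S(y)+S(y-))\nu(dy)$. Integration by parts gives
\[
D^+(x)=2S(x)D(x)+\int_{(-\infty,x]}\big(D(y)+D(y-)\big)\,\mu(dy).
\]
Thus $|D^+|\le2SK+2(1-S)K$, and $\Psi$ at most doubles. Let $F_{\beta^+}$ be $2SF_\beta$ plus the last integral. Then $\|\beta^+\|\le4\|\beta\|+2K\le6^{j+1}t$, and $D^+-F_{\beta^+}=2S(D-F_\beta)$. Now \eqref{eq:bop} gives \eqref{eq:profile} for $w+$.

\emph{Product.} By \eqref{eq:conv}, $\Psi$ does not increase. We take $\beta^-=0$. Fix $x$, and put $p=S^-(x)$ and $\bar p=\min\{p,1-p\}$. For an interval $I$, Fubini's theorem gives $|\int_IF_\beta(x-y)\nu(dy)|\le2K\|\beta\|$. Consequently
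\begin{equation}\label{eq:piece}
\max\Big\{\int_IJ(x-y)\mu(dy),\ \Big|\int_ID(x-y)\nu(dy)\Big|\Big\}
\le\int_IG(x-y)\mu(dy)+2\cdot12^jt^2 .
\end{equation}
By Proposition~\ref{p:ent} and $h\le1$,
\begin{equation}\label{eq:G}
\int_IG(x-y)\mu(dy)\le t\min\big\{\tfrac34d\,h(p)+f\mu(I),\ (d+f)\mu(I)\big\}+30^jt^2 .
\end{equation}
If $\bar p>p_0$, take $I=\R$. Since $f\le c_0f\,h(p)$, this proves \eqref{eq:profile} for $w-$ at $x$.

Let $\bar p\le p_0$. We claim that there are intervals $I,I'$ with $\mu(I)\le1/4$ and $\mu(I')\le4\bar p$ such that
\begin{equation}\label{eq:ends}
\begin{aligned}
|D^-(x)|&\le\Big|\int_ID(x-y)\nu(dy)\Big|+\Big|\int_{I'}D(x-y)\nu(dy)\Big|+K^2,\\
J^-(x)&\le\int_IJ(x-y)\mu(dy)+\int_{I'}J(x-y)\mu(dy)+q^2 .
\end{aligned}
\end{equation}
Recall that $D^-(x)$ is the $\nu\otimes\nu$ measure of the half-plane $y_1+y_2\le x$, and $J^-(x)$ is the $\mu\otimes\mu$ measure of the strip $x<y_1+y_2\le x+\ell$.

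Suppose $p\le p_0$. Then $T\le p<1/4$, so some real $y_0$ has $\Prob[M>y_0]\le1/4\le\Prob[M\ge y_0]$. Take $I=(y_0,\infty)$ and $I'=(x-y_0,\infty)$. Independence gives $\mu(I')/4\le p$. The half-plane is the disjoint union of its part with $y_2\in I$, its part with $y_1\in I'$, and a quadrant of signed mass $D(x-y_0)D(y_0)$. Every point of the strip has $y_2\in I$ or $y_1\in I'$. This gives \eqref{eq:ends}.

Suppose $1-p\le p_0$. If $\mu(\R)\le1/4$, take $I=\R$ and $I'=\emptyset$. Otherwise some real $y_0$ has $\Prob[M<y_0]\le1/4\le\Prob[M\le y_0]$. Take $I=(-\infty,y_0)$ and $I'=(-\infty,x-y_0]$, so that $\mu(I')/4\le1-p$. The parts of the half-plane with $y_2\in I$ and with $y_1\in I'$ cover it, and they overlap in the quadrant $I'\times I$. The points of the strip with $y_2\notin I$ and $y_1\notin I'$ lie in $(x-y_0,x-y_0+\ell]\times[y_0,y_0+\ell)$, which has mass at most $q^2$. Again \eqref{eq:ends} follows.

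By \eqref{eq:piece}--\eqref{eq:ends}, both $|D^-(x)|$ and $J^-(x)$ are at most
\[
t\big(\tfrac34d\,h(p)+\tfrac14f+4\bar p\,(d+f)\big)+\big(2\cdot30^j+4\cdot12^j+4^j\big)t^2 .
\]
Since $\bar p\le e^{-400}$, we have $4\bar p\le h(p)/100$. This yields \eqref{eq:profile} for $w-$.
\end{IEEEproof}

We now return to the actual process. It departs from the approximation when two inputs of a plus map nearly cancel. This has probability of order $t$, which is too large to ignore, but a final minus step reduces its effect to order $t^2$.

\begin{proposition}\label{p:compare}
There is an absolute constant $C\ge1$, independent of $\ell$, such that $\Psi(\Delta)\le t\le1$ implies, for every word $w$,
\[
\Psi(\Delta_w)\le C^{|w|+1}t,\qquad
\Psi(\Delta_{w-})\le t\Big(6\lambda(w)+C^{|w|+1}\big(t+\ell^{-1}\big)\Big).
\]
\end{proposition}
\begin{IEEEproof}
Let $j=|w|$. Write $O_w(z)$ for a quantity bounded by $C_1^{j+1}z$ with $C_1$ absolute. Note that $\lambda(w)=O_w(1)$. We use the following consequence of \eqref{eq:Delta}:
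\begin{equation}\label{eq:dom}
\Delta_1\ne0,\quad|\Delta_2|\le e^{-1}|\Delta_1|\quad\Longrightarrow\quad
\frac{\Delta^+}{\Delta_1}\in\Big[\frac{e-1}{e+1},\frac{e+1}{e-1}\Big]\subset[e^{-1},e].
\end{equation}

Compute $\Delta_w$ and $\hat\Delta_w$ from the same leaves. Say that a \emph{collision} occurs if, at some selection node of the second computation, the two values of $M$ are finite and within $2\cdot4^j+1$ of each other. There are fewer than $2^j$ nodes, and the two inputs of each are independent with $q\le2^jt$. Since $\ell\ge1$, a collision has probability $O_w(t)$.

Suppose there is no collision. We claim that at height $i$ the two computations have the same signs, and that their values of $M$ are both infinite or differ by at most $4^i$. At a minus node the difference at most doubles, and the rounding adds at most $\eta$. At a plus node, either both inputs vanish, or \eqref{eq:dom} applies to the actual inputs with the selected one dominant. The difference then grows by at most $1+\eta$. The claim follows by induction.

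Let $\Delta'$ equal $\Delta_w$ when there is no collision, and $\hat\Delta_w$ otherwise. Mark its parameters by primes, and those of $\hat\Delta_w$ by hats. It always has the sign of $\hat\Delta_w$, and its $M$ is within $4^j$ of $\hat M$. With $k=\lceil4^j/\ell\rceil$, it follows that $J'\le(2k+1)\hat q$ and $|D'-\hat D|\le2k\hat q$. By Proposition~\ref{p:profile}, both $J'$ and $|D'-F_\beta|$ are at most
\[
u:=(2k+1)\big(\lambda(w)t+30^jt^2\big)\le3\lambda(w)t+O_w(t^2+t/\ell).
\]
Since $\Prob[\Delta'\ne\Delta_w]=O_w(t)$, there are signed measures $\alpha_1,\alpha_2$ of total variation $O_w(t)$ such that the functions of $\Delta_w$ satisfy
\[
|J(x)-\alpha_1(x,x+\ell]|\le u,\qquad |D(x)-F_{\alpha_2}(x)|\le u .
\]
In particular $\Psi(\Delta_w)=O_w(t)$. Insert these bounds into \eqref{eq:conv}, and exchange the order of integration in the terms containing $\alpha_1$ and $\alpha_2$. This gives
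\[
\Psi\big((\Delta_w)^-\big)\le u+\Psi(\Delta_w)\max_i\|\alpha_i\|=u+O_w(t^2).
\]
The last rounding does not increase $K$. It at most doubles $q$, because $\ell+2\eta\le2\ell$.
\end{IEEEproof}

\begin{proposition}\label{p:trap}
There are absolute constants $\ell\ge1$ and $c\in(0,1/10]$ with the following property. For every $\epsilon>0$ there is $t(\epsilon)>0$, independent of the initial distribution and of the roundings, such that $\Psi(\Delta)\le t(\epsilon)$ implies
\[
\Pr\big[\Psi_n\le\epsilon2^{-cn}\text{ for all }n\ge0\big]\ge1-\epsilon .
\]
\end{proposition}
\begin{IEEEproof}
The diagonal factors in \eqref{eq:df} satisfy $\frac54\cdot\frac{19}{25}<1$ and $2\cdot\frac14<1$. So for some $\kappa\in(0,1)$,
\[
\theta:=\tfrac12\max\big\{(\tfrac54)^\kappa+(\tfrac{19}{25})^\kappa,\ 2^\kappa+4^{-\kappa}\big\}<1 .
\]
Let $v$ be a uniform word of length $R$. Expanding \eqref{eq:df} writes $f$ as a product of $R$ diagonal factors. It writes $d$ as a sum over the minus positions of $c_0$ times a product of $R-1$ diagonal factors. Therefore $\mathsf E[\lambda(v)^\kappa]\le(1+c_0^\kappa R)\theta^{R-1}$. By Jensen's inequality we can fix $R$ with $\mathsf E\ln\lambda(v)<-\ln12$.

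Cut $B_1,B_2,\ldots$ into i.i.d.\ cycles. A cycle consists of $R$ steps, followed by all further steps up to and including the next minus. It has the form $w-$, where $w$ is a uniform word $v$ followed by $g$ pluses, and $\mathsf E[g]=1$. Since $\lambda(w)\le2^g\lambda(v)$, we have $\mathsf E\ln(6\lambda(w))<0$. Put
\[
\Lambda=6\lambda(w)+2C^{|w|+1}/\ell .
\]
Its logarithm is integrable. By monotone convergence we can fix $\ell$ so large that $\mathsf E\ln\Lambda<0$.

Let $\Lambda_k$ and $N_k$ be the factor and the length of cycle $k$. For a small enough $c>0$, the strong law of large numbers shows that
\[
Y=\sup_{k\ge0}\ 2^{c(N_1+\dots+N_{k+1})}\,C^{N_{k+1}+1}\,\Lambda_1\cdots\Lambda_k
\]
is finite almost surely. This variable depends only on the signs.

Suppose $\Psi(\Delta)\le t$ and $tY\le\min\{\epsilon,1/\ell\}$. Then $t\Lambda_1\cdots\Lambda_k\le1/\ell$ for all $k$. By induction and the second bound of Proposition~\ref{p:compare}, $\Psi\le t\Lambda_1\cdots\Lambda_k$ at the end of cycle $k$. The first bound then gives $\Psi_n\le tY2^{-cn}$ at all times. Choose $t=t(\epsilon)$ so that $tY\le\min\{\epsilon,1/\ell\}$ with probability at least $1-\epsilon$.
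\end{IEEEproof}

\subsection*{Convergence of the processes}
From now on $\ell$ and $c$ are fixed. We first show how to reach the region of small $\Psi$.

\begin{proposition}\label{p:entry}
For every $t>0$ there is $n(t)$, depending only on $t$, with the following property. If $|Q|\le1/2$ and $\Expt|\Delta|\le0.995$, then $\Psi(\Delta_w)\le t$ for some word $w$ of length at most $n(t)$.
\end{proposition}
\begin{IEEEproof}
A minus step replaces $e^\eta\Expt|\Delta|$ by at most its square, and $0.995e^\eta<1$. By Propositions~\ref{p:one} and~\ref{p:runs}(ii), a bounded number of minus steps gives $K\le\min\{t/2,1/100\}$ and $\Expt|\Delta|\le1/10$. We shall use at most one plus step afterwards, so $K$ stays at most $t$. It remains to make $q$ small.

If $\mu(\R)\le1/8$ at some stage, then $r$ further minus steps give $q\le8^{-2^r}$, and we are done. We disregard this case. Then, for any $\delta>0$, taking $x$ to be the lower $1/8$-quantile of $M$ shows that
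\begin{equation}\label{eq:dich}
\text{the message is $(1/8,\delta)$-split,}\quad\text{or}\quad\mu[x,x+\delta)>3/4 .
\end{equation}

\emph{A small split.} Apply \eqref{eq:dich} with $\delta=1/10$, and suppose the second alternative holds. Put $z=e^{-x}$. As $K\le1/100$, each sign occurs together with a magnitude in $(0.9z,z]$ with probability more than $1/3$. Also $z\le0.15$, because $\Expt|\Delta|\le1/10$. Apply a plus step. Two such inputs of equal sign give a rounded output of magnitude at least $z$. Two of opposite signs give magnitude at most $z/2$. Each event has probability at least $2/9$. So in either alternative we obtain a $(1/8,1/10)$-split message.

\emph{A large split.} Choose a power of two $m'$ with $2/\sqrt{m'}\le t$, and put $\delta'=\ell+2m'$. Apply a run of minus steps with $m$ leaves. At the root, $M$ is the sum of the values at the leaves, plus the sum $Z$ of the changes in $M$ made by the roundings. We count the change as zero at a node whose message is zero. At height $i\ge1$ there are $m2^{-i}$ changes, which are independent and bounded by $\eta$. The standard deviation of $Z$ is therefore at most
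\[
\eta\sqrt m\sum_{i\ge1}2^{-i/2}<\sqrt m/400 .
\]
So $|Z-\Expt Z|<\sqrt m/100$ with probability at least $15/16$. By Proposition~\ref{p:runs}(iii), the root gives any half-open interval of length $\delta'$ a mass of at most
\[
\frac1{16}+\Big\lceil10\Big(\delta'+\frac{\sqrt m}{50}\Big)\Big\rceil\frac{2}{\sqrt m}.
\]
This tends to $1/16+2/5$ as $m\to\infty$. It is thus below $3/4$ for some $m$ depending only on $t$. By \eqref{eq:dich}, the root is then $(1/8,\delta')$-split.

\emph{Spreading.} Apply a run of minus steps with $m'$ leaves. The roundings change $M$ by at most $m'$ in total. Proposition~\ref{p:runs}(iii), with $u=\delta=\delta'$, gives $q\le2/\sqrt{m'}\le t$.
\end{IEEEproof}

Combining Proposition~\ref{p:entry} with Proposition~\ref{p:trap} for $\epsilon=1/2$, we obtain an absolute constant $\pi_0>0$ such that
\begin{equation}\label{eq:ready}
|Q|\le1/2,\quad\Expt|\Delta|\le0.995\quad\Longrightarrow\quad
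\Pr\Big[\sup_n2^{cn}\Psi_n<\infty\Big]\ge\pi_0 .
\end{equation}
We can now prove the main result.

\begin{proposition}\label{p:main}
Let $L$ have any distribution on $[0,\infty]$, and let the $\rho_w$ be any roundings, as defined above. Then the following hold almost surely.
\begin{enumerate}
\item[(i)] $Q_n$ converges to a limit $Q_\infty\in\{0,1\}$. If $Q_\infty=0$, then $|Q_n|\le K_n=O(2^{-cn})$. The constant $c>0$ is absolute, and the implied constant is random.
\item[(ii)] The error probability $\Prob[L_n>1]+\frac12\Prob[L_n=1]$ converges to $0$ or $1/2$.
\item[(iii)] $T_n$ converges to a limit $T_\infty\in\{0,1\}$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Let $\mathcal E=\{\sup_n2^{cn}K_n<\infty\}$. We first find an absolute $k_0>0$ such that $K_0\le k_0$ implies $\Pr[\mathcal E]\ge\pi_0/2$.

Let $Y_0=k_0$, and multiply $Y_n$ by $2$ at a plus step and by $0.41$ at a minus step. Since $\sqrt{0.82}<2^{-1/10}\le2^{-c}$, the strong law lets us choose $k_0$ so that the event
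\[
\mathcal G=\{Y_n\le2^{-cn}/100\text{ for all }n\}
\]
has probability at least $1/2$. Let $\tau$ be the first $n$ with $K_n\le1/100$ and $\gamma_n>1/5$, where $\gamma$ is defined in Proposition~\ref{p:one}. On $\mathcal G\cap\{\tau=\infty\}$, that proposition gives $K_n\le Y_n$ by induction, so $\mathcal E$ occurs.

Suppose $\tau<\infty$. At time $\tau$, some interval $(x/2,x]$ carries $\mu$-mass more than $1/5$, and hence mass at least $0.09$ with each sign. With probability at least $0.0162$, two independent inputs have opposite signs and $M_1,M_2\in(x/2,x]$. For such inputs, convexity of $\sinh$ gives
\[
|\Delta^+|=\frac{\sinh(|M_1-M_2|/2)}{\sinh((M_1+M_2)/2)}\le\frac{|M_1-M_2|}{M_1+M_2}\le\frac13 .
\]
A plus step therefore produces $\Expt|\Delta|\le0.9892\,e^\eta<0.995$ and $|Q|\le2K_\tau\le1/2$. By \eqref{eq:ready}, $\Pr[\mathcal E\mid\mathcal F_\tau]\ge\pi_0/2$ on $\{\tau<\infty\}$. Inequality \eqref{eq:ready} remains true when $\pi_0$ is decreased, so we now rename $\pi_0/2$ as $\pi_0$. Then
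\[
\Pr[\mathcal E]\ge\pi_0\Pr[\tau<\infty]+\Pr[\mathcal G,\ \tau=\infty]\ge\pi_0\Pr[\mathcal G]\ge\pi_0/2 .
\]

Fix $\epsilon>0$. By Proposition~\ref{p:runs}(ii), a number $r(\epsilon)$ of minus steps takes any message with $|Q|\le1-\epsilon$ to one with $K\le k_0$. Hence
\[
\Pr[\mathcal E\mid\mathcal F_n]\ge2^{-r(\epsilon)}\pi_0/2\qquad\text{whenever }|Q_n|\le1-\epsilon .
\]
By L\'evy's zero--one law, the left side tends to $0$ almost surely outside $\mathcal E$. Taking a sequence $\epsilon\to0$, we conclude that $|Q_n|\to1$ almost surely outside $\mathcal E$.

It remains to determine the sign. Minus steps occur infinitely often, and each gives $Q_{n+1}=Q_n^2\ge0$. If $Q_n\ge0.9$, both inputs of the next step are positive with probability at least $0.81$, so $Q_{n+1}>0$ for either step. Thus $|Q_n|\to1$ implies $Q_n\to1$ almost surely. This proves (i), and (ii) follows.

For (iii) the argument of~\cite{Alsan} still applies. Roundings neither create nor remove zeros, so $T^-=2T-T^2$ and $T^+\ge T^2$. Hence $T_n$ is a bounded submartingale. Its limit is a fixed point of $T\mapsto2T-T^2$, because minus steps occur infinitely often.
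\end{IEEEproof}

Monotonicity of the roundings cannot be dropped, however small $\eta$ is. Let $-\ln L$ take the values $a$ and $-2a$, with $a$ large, and let $p\in(0,1)$ be the probability of $a$. After either transformation, no positive output has the same magnitude as a negative one, and all values of $|\Delta|$ are close to $1$. So an odd map with arbitrarily small relative error in $\Delta$ can send the positive values of $-\ln L$ back to $a$, and the negative ones to $-2a$. The two steps then act as $p\mapsto p^2+(1-p)^2$ and $p\mapsto p^2$. Their only common fixed point is $1$. It is never reached, and both maps decrease $p$ near it. Hence $Q_n$ almost surely has no limit.

\subsection*{The Limiting States Revisited}
In this part the arithmetic is exact. Since $|Q_n|+T_n\le1$, the pair $(Q_\infty,T_\infty)$ has three possible values. In state $(1,0)$ the decision is correct. In state $(0,1)$ the decoder sees a tie. In state $(0,0)$ it sees no tie, but its decision is no better than a coin toss.

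\begin{proposition}\label{p:ties}
Without rounding, $\Pr[Q_\infty=0,\,T_\infty=0]>0$ if and only if $\Prob[\Delta>0]$, $\Prob[\Delta<0]$ and $\Prob[0<|\Delta|<1]$ are all positive.
\end{proposition}
\begin{IEEEproof}
If one of the two signs is absent, the same is true at every step, and $|Q_n|+T_n=1$. If $\Delta\in\{-1,0,1\}$, this too persists, and $T^+\ge2\Prob[\Delta=1]\Prob[\Delta=-1]$. That lower bound would tend to $1/2$ in state $(0,0)$, while plus steps occur infinitely often. So the conditions are necessary.

Assume that they hold. We first show that, for any $\epsilon,t>0$, some word leads to $T\le\epsilon$ and $\Psi\le t$.

Let $\Gamma$ be distributed as $\Delta$ given $\Delta\ne0$. We may assume that $|\Gamma|$ is not constant. Indeed, if it is a constant in $(0,1)$, two plus steps produce two distinct nonzero magnitudes, and both signs remain. Put $b=\Prob[\Delta\ne0]$. After a minus run with $m$ leaves, the message is nonzero with probability $b^m$. Given this event, it is the product $\Gamma_m$ of $m$ independent copies of $\Gamma$. By Proposition~\ref{p:runs}(i) and (iii), $\psi_m:=\Psi(\Gamma_m)\to0$.

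Fix $A\ge1$, and apply $k$ plus steps, where $A\le2^kb^m<2A$. Let $Z$ be the number of nonzero messages among the $2^k$ inputs of this plus run. Then
\[
\Prob[Z=0]\le e^{-A},\qquad\Expt Z\le2A,\qquad\Expt\binom Z2\le2A^2 .
\]
Except with probability $10A^2\psi_m$, the values of $M$ at the nonzero inputs are pairwise more than $2$ apart. In that case at most one input has magnitude $1$, so the inputs may be combined in any order. If $Z\ge1$, all the inputs but the largest combine to a magnitude of at most $\sum_{i\ge1}e^{-2i}<e^{-1}$ times the largest, by subadditivity of $\tanh$. By \eqref{eq:dom}, the output is nonzero, and its $M$ is within $1$ of that of the largest input. Using also Proposition~\ref{p:one} for $K$, we find that the output has
\[
T\le e^{-A}+10A^2\psi_m,\qquad q\le(10A^2+6A)\psi_m,\qquad K\le2A\psi_m .
\]
Choosing $A$ large and then $m$ large gives the required word.

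Take $t=t(\epsilon)$ from Proposition~\ref{p:trap}. The word just found has positive probability, so we may restart the process after it. Let $\tau$ be the first $n$ with $\Psi_n>\epsilon2^{-cn}$. Then $\Pr[\tau<\infty]\le\epsilon$, and $Q_\infty=0$ when $\tau=\infty$.

Two nonzero inputs give $\Delta^+=0$ only if their magnitudes agree. Hence $T^+\le T^2+q$, and $\mathsf E[T_{n+1}\mid\mathcal F_n]\le T_n+q_n$. Summing up to time $\tau$ gives
\[
\Pr[\tau=\infty,\ T_\infty=1]\le\sup_n\mathsf E[T_{n\wedge\tau}]\le\epsilon+\frac{\epsilon}{1-2^{-c}} .
\]
For small $\epsilon$, the event $\{\tau=\infty,\ T_\infty=0\}$ therefore has positive probability.
\end{IEEEproof}

For a matched decoder this settles which states occur. Call $W$ an erasure channel if all its likelihood ratios lie in $\{0,1,\infty\}$.

\begin{corollary}
Let $L$ be the true likelihood ratio of a symmetric B-DMC $W$, and let the arithmetic be exact. If $W$ is an erasure channel, state $(0,0)$ has probability zero. Otherwise each of the three states has positive probability. In both cases, almost surely on $\{Q_\infty=0\}$,
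\[
\max_{a\ne1}\Prob[L_n=a]=O(2^{-cn}).
\]
\end{corollary}
\begin{IEEEproof}
Here $(1+z)\Prob[\Delta=-z]=(1-z)\Prob[\Delta=z]$. So the conditions of Proposition~\ref{p:ties} hold exactly when $W$ is not an erasure channel. In that case state $(1,0)$ has probability $I(W)>0$ by~\cite[Theorem 1]{Arikan}. Also $T>0$ after one plus step, and $T_n$ is a bounded submartingale, so state $(0,1)$ has positive probability.

The same identity holds for every synthetic channel, and it gives $\Expt|\Delta|=Q$ at every step. On $\{Q_\infty=0\}$ the hypothesis of \eqref{eq:ready} is therefore satisfied at all large times. L\'evy's zero--one law gives $\Psi_n=O(2^{-cn})$ almost surely on this event. Finally, $\Prob[L_n=a]\le q_n$ for $a\ne1$.
\end{IEEEproof}

\section{Conclusions}
The bit error probability and the tie probability of the genie-aided decoder polarize for every initial distribution of the likelihood ratio. They continue to do so under odd monotone roundings of small relative error. With exact arithmetic, the noisy synthetic channels of a matched symmetric B-DMC that is not an erasure channel divide into two classes of positive proportion. In one class ties become almost certain, and in the other they disappear.

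We have not computed the probabilities of the limiting states in general, nor optimized $c$, and we make no claim about block error probability. The min-sum rule and fixed-point quantizers do not have small relative error, so they are not covered. It would be interesting to know whether $Q_n$ converges for every monotone, sign-preserving replacement of the minus transformation.

\end{document}
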